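\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Resource Leveling: Shape of the UET overload curve beyond level two and related bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider unit execution time (UET) jobs with unit resource consumptions and precedence constraints.
Their \emph{overload curve} gives the minimum total resource use above a level $L$ as a function of the makespan deadline.
For $L=2$, Bendotti, Brunod Indrigo, Chr\'etienne and Escoffier proved that this curve is convex, has at most three segments, and can be read from matchings in the independence graph of the jobs.

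We show that none of these properties holds in general at any level $L\ge3$, and we determine exactly which curves occur.
They are all the sequences of non-negative integers that decrease strictly until they reach zero.
Moreover, a single independence graph on $O(LN\log N)$ jobs supports every curve whose initial value is at most $N$.
This size is optimal up to the logarithmic factor.

Two related bounds are proved.
The first limits the gain from extending the deadline by $k$ time steps, and is attained for every $L\ge2$ and $k\ge1$.
The second states that, under the Strong Exponential Time Hypothesis, one point of the curve cannot be computed in strongly subquadratic time for any fixed $L\ge3$.
For $L=2$, the whole curve takes linear time.
\end{abstract}

\section{Introduction}

In resource leveling, a project may use more of a resource than its nominal level $L$, and each unit above that level is paid for.
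A later deadline gives more room to spread the jobs and lowers this total overload.
A planner who negotiates the deadline therefore needs the whole trade-off between time and overload.
Its shape matters.
If it is convex, the deadline can be extended one step at a time until the saving no longer justifies the delay.
If it is not, several almost useless extensions may hide a very profitable one.

\paragraph{Related works}
\citet{BBCE} determine the trade-off for UET jobs with unit consumptions, arbitrary precedence constraints and $L=2$.
Each additional time step first saves two units of overload, then one, then none.
The breakpoints are given by two maximum matchings between independent jobs, and an optimal schedule is found in cubic time.
This extends the matching theorem of \citet{Fujii} for two-processor scheduling.
\citet{BBCE} single out $L=3$ and larger constant levels as the next case to understand.

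For these levels, the results we are aware of on general precedence graphs concern one point of the trade-off.
That point is the first deadline without overload, which is the optimal makespan on $L$ machines.
Finding it is $NP$-hard when $L$ is part of the input \citep{Ullman}.
It was recently shown to be polynomial for $L=3$ \citep{OpenAI} and for every fixed $L$ \citep{Jansen}.
We know of no earlier description of the rest of the trade-off for $L\ge3$.

Several of our tools have precedents.
Words are encoded by chains of jobs in \citet{Bevern}; see also \citet{BM}.
Retiming two binary sequences so that their ones never meet is the theme of Winkler's compatible sequences problem \citep{Gacs}.
Lemma~\ref{lem:lock} is a cyclic version of the standard random construction of cover-free families, a notion studied by \citet{KS} and \citet{EFF}.
The use of Orthogonal Vectors in Section~\ref{sec:hard} follows the lower bounds for sequence alignment of \citet{BI} and \citet{BK}.

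\paragraph{Contributions}
All results are for UET jobs with unit consumptions.
The core result, Theorem~\ref{th:main}, characterizes the trade-off for every $L\ge3$.
One more time step always saves at least one unit of a positive overload, and this turns out to be the only constraint.
Every sequence that obeys it is realized exactly, with a near-linear number of jobs.
The instances are series-parallel and have width $L+1$, the least width at which overload can occur.
They can also be chosen to share one independence graph.
Thus the graph that determines the curve at level two is compatible, at level three, with every curve up to a nearly linear height.
No formula in terms of its matchings, triangle packings or any other of its invariants can extend the theorem of \citet{BBCE}.

One consequence of that theorem does have an exact generalization.
At level two, $k$ more time steps save at most $2k$ units.
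Theorem~\ref{th:slope} gives the tight bound for all $L\ge2$ and $k\ge1$.
For example, with $n$ jobs at level three, one time step saves at most $n/6+2$ units, and this is attained for arbitrarily large $n$.

Finally, Theorem~\ref{th:seth} separates levels two and three in running time, assuming the Strong Exponential Time Hypothesis (SETH).

\paragraph{Outline}
Section~\ref{sec:not} fixes the notations and recalls the formula for level two.
Section~\ref{sec:main} characterizes the overload curves.
Section~\ref{sec:slope} bounds the gain from a deadline extension, and Section~\ref{sec:hard} treats running times.
The results are collected in Section~\ref{sec:sum}, and Section~\ref{sec:conc} lists remaining questions.
Table~\ref{tab:not} recalls the notations.

\section{Problem description and notations}\label{sec:not}

In the notation of \citet{BBCE}, the problem under study is
\[L \,|\, prec,\ C_{max}\le M,\ c_i=1,\ p_i=1 \,|\, F.\]
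An instance has a set $J$ of UET jobs and an acyclic precedence graph $G=(J,\mathcal A)$.
A schedule is a vector $x\in\mathbb N^J$ with $x_j\ge x_i+1$ for every arc $(i,j)$.
It \emph{meets deadline} $M$ if $x_i\le M-1$ for all $i\in J$.
The jobs with $x_i=\tau$ form the \emph{column} of time step $\tau$, and $r_\tau(x)$ is their number.
The objective is to maximize
\[F(x)=\sum_\tau\min(L,r_\tau(x)).\]
Equivalently, the \emph{overload} $|J|-F(x)=\sum_\tau\max(0,r_\tau(x)-L)$ is minimized.

Let $P$ be a critical path, that is, a path of $G$ with the largest number of jobs.
Deadline $M$ can be met if and only if $M\ge|P|$.
In that case $F^*(M)$ denotes the optimal value.

\begin{definition}[overload curve]
The \emph{overload curve} of $G$ at level $L$ is the sequence
\[W(k)=|J|-F^*(|P|+k),\qquad k\in\mathbb N.\]
The differences $W(k)-W(k+1)$ are its \emph{drops}.
\end{definition}

Two jobs are \emph{independent} if no directed path joins them.
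The \emph{width} of $G$ is the largest number of pairwise independent jobs.
The edges of the \emph{independence graph} $\widetilde G$ are the pairs of independent jobs.
Its subgraph $\widetilde G_P$ keeps the edges between $P$ and $J\setminus P$.
Let $m^*$ and $m^*_P$ be the maximum sizes of a matching in $\widetilde G$ and $\widetilde G_P$.
Theorem~1 of \citet{BBCE} states that, for $L=2$ and $M\ge|P|$,
\begin{equation}\label{eq:two}
F^*(M)=\min\{\,2M-|P|+m^*_P,\ \ M+m^*,\ \ |J|\,\}.
\end{equation}
Critical paths are the maximum stable sets of $\widetilde G$.
Hence $\widetilde G$ alone determines the curve at level two.

\section{The overload curves for $L\ge3$}\label{sec:main}

We start with the obvious necessary condition.

\begin{definition}[admissible sequence]
A sequence $\omega:\mathbb N\to\mathbb N$ is \emph{admissible} if $\omega(k+1)\le\max(0,\omega(k)-1)$ for every $k$.
\end{definition}

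\begin{lemma}\label{lem:adm}
At every level $L\ge1$, every overload curve is admissible.
\end{lemma}

\begin{proof}
If $W(k)=0$, then $W(k+1)=0$.
Otherwise an optimal schedule has an overloaded column.
Insert a new time step right after it and move one of its jobs there; this is the one-job elongation of \citet{BBCE}.
The overload decreases by one.
\end{proof}

The converse for $L\ge3$ is proved in three steps:
\begin{enumerate}
\item Build two parallel projects whose overload counts the coincidences between two binary words, one lagging behind the other;
\item Design pieces of these words that avoid coincidences only when the lag has a given parity or one prescribed value;
\item Choose the prescribed values so that the curve is a given admissible sequence.
\end{enumerate}
Until Theorem~\ref{th:main}, the level $L\ge3$ is fixed.

\subsection{Two-word instances}

\begin{definition}[two-word instance]
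Let $a,b\in\{0,1\}^h$, with positions numbered from $0$.
The instance $G(a,b)$ consists of two \emph{projects} $A$ and $B$, each with $h$ \emph{stages}.
Stage $A_j$ has $L-2+a_j$ jobs and stage $B_j$ has $1+b_j$ jobs.
In each project, there is an arc from every job of a stage to every job of the next stage.
There are no other arcs.
A stage is \emph{heavy} if its letter is $1$ and \emph{light} otherwise.
\end{definition}

All stages are non-empty because $L\ge3$, so $|P|=h$.
A column contains jobs of at most one stage of each project, and therefore at most $L+1$ jobs.
It is overloaded if and only if it consists of a whole heavy stage of $A$ and a whole heavy stage of $B$.
Its overload is then one.

Consider a schedule that meets deadline $h+k$.
A stage is \emph{completed} at the time step of its last job.
A project \emph{stalls} at $\tau\in\{0,\dots,h+k-1\}$ if none of its stages is completed at $\tau$.
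This covers both idling and spreading a stage over several time steps.
A project completes at most one stage per time step, so it stalls exactly $k$ times.
The $2k$ stalls of the two projects are numbered $1,\dots,2k$ in chronological order, with ties broken arbitrarily.

For $0\le j\le h$, let $\tau_j$ be the date at which the first $j$ stages of $A$ have just been finished, with $\tau_0=0$.
The \emph{span} of positions $j,\dots,j'-1$ is the set of time steps $\tau_j,\dots,\tau_{j'}-1$.
Disjoint intervals of positions have disjoint spans.

\begin{lemma}\label{lem:quiet}
Suppose that $a_j=0$ and that no stall occurs in the span of positions $j,\dots,j'-1$.
Let $s$ be the number of stalls before this span.
Then the overload in the span is $\sum_{t=j}^{j'-1}a_tb_{t-d}$ for an integer $d$ with $d\equiv s\pmod2$ and $|d|\le\min(k,s)$.
\end{lemma}

\begin{proof}
Let $s_A$ and $s_B$ count the stalls of $A$ and $B$ before the span, and let $d=s_B-s_A$.
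Then $d\equiv s\pmod 2$ and $|d|\le\min(k,s)$.
At date $\tau_j$, project $A$ has completed $j=\tau_j-s_A$ stages and project $B$ has completed $\tau_j-s_B=j-d$ stages.
The successive time steps of the span thus complete $A_t$ and $B_{t-d}$ for $t=j,\dots,j'-1$.
The first of them is not overloaded since $a_j=0$.
For $t>j$, stages $A_{t-1}$ and $B_{t-d-1}$ are completed one time step earlier.
The column is then exactly $A_t\cup B_{t-d}$, and its overload is $a_tb_{t-d}$.
\end{proof}

The integer $d$ is called the \emph{lag} of $B$ behind $A$.

\begin{remark}
Lemma~\ref{lem:quiet} already rules out convexity.
Take $a=(0111)^m$ and $b=(0010)^m$ with $m\ge5$.
Then $W(0)=m$, and delaying $B$ by two time steps gives $W(2)=0$.
For $k=1$, at least $m-2$ copies of $0111$ have a span without stalls.
Each of these spans has lag $-1$, $0$ or $1$ and contains an overloaded column.
Hence $W(1)\ge m-2>(W(0)+W(2))/2$.
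\end{remark}

\subsection{Locks and keys}

The difficulty in obtaining exact values is that a stall has two uses.
It changes the lag, and it can remove a coincidence locally.
The next construction uses parity to keep an exact account of the second use.

A \emph{lock} is a map $\lambda:\mathbb Z\to\{0,1\}$.
A \emph{key} of length $\ell$ is a set $T\subseteq\{0,\dots,\ell-1\}$.
For $z\in\mathbb Z$, write
\[\langle T,z\rangle=\sum_{t\in T}\lambda(z+t).\]

\begin{definition}[keyed instance]\label{def:keyed}
Let $\lambda$ be a lock and let $T_0,\dots,T_{2R-1}$ be keys of length $\ell$.
Let $w=2\ell+2$ and $h\ge2Rw$, and let $\varepsilon_g\in\{0,1\}$ be the parity of $g$.
A \emph{keyed instance} is a two-word instance $G(a,b)$ with words of length $h$ such that:
\begin{itemize}
\item[-] $b_j=\lambda(j/2)$ for even $j$, and $b_j=0$ for odd $j$;
\item[-] for $0\le g<2R$, positions $gw,\dots,(g+1)w-1$ form \emph{piece} $g$, and the ones of $a$ in this piece are at positions $gw+2+\varepsilon_g+2t$, $t\in T_g$;
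\item[-] the remaining positions form the \emph{tail}, where $a$ has ones at odd positions only.
\end{itemize}
For $1\le i\le R$, pieces $2i-2$ and $2i-1$ form \emph{block} $i$.
\end{definition}

The first two letters of $a$ in each piece are zeros.
For $d\equiv g\pmod2$, put
\[z_g(d)=(gw+2+\varepsilon_g-d)/2 .\]
The number of coincidences of piece $g$ with $b$ at lag $d$ is
\[
\gamma_g(d)=
\begin{cases}
\langle T_g,z_g(d)\rangle&\text{if } d\equiv g\pmod 2,\\
0&\text{otherwise.}
\end{cases}
\]
Indeed, in the second case the ones of the piece face odd positions of $b$.
We say that $d$ \emph{opens} piece $g$ if $d\equiv g\pmod2$ and $\gamma_g(d)=0$.

The next two lemmas bound the overload of a keyed instance from above and from below.

\begin{lemma}\label{lem:upper}
Let $d_{-1},d_0,\dots,d_{2R-1}$ be non-negative integers with $d_{-1}=d_{2R-1}=0$ and $d_g-d_{g-1}\le2$ for all $g\ge0$.
If the \emph{total rise} $\sum_{g\ge0}\max(0,d_g-d_{g-1})$ is at most $k$, then $W(k)\le\sum_{g\ge0}\gamma_g(d_g)$.
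\end{lemma}

\begin{proof}
Every stage is executed in a single time step.
Both projects execute their next stage at every time step, except at the beginning of each piece $g$:
\begin{itemize}
\item[-] if $d_g>d_{g-1}$, then $B$ idles while $A$ executes the first $d_g-d_{g-1}$ stages of the piece, which are light;
\item[-] if $d_g<d_{g-1}$, then $A$ idles for $d_{g-1}-d_g$ time steps before starting the piece, while $B$ proceeds.
\end{itemize}
Project $B$ is never ahead of $A$, so it does not run out of stages.
The heavy stages of piece $g$ are executed at lag $d_g$ and cause overload $\gamma_g(d_g)$.
The tail is executed at lag zero and causes no overload, since $b$ vanishes at odd positions.
The two projects end together, and the idle time of $B$ is the total rise.
Deadline $h+k$ is therefore met.
\end{proof}

\begin{lemma}\label{lem:lower}
In any schedule of a keyed instance that meets deadline $h+k$, every block satisfies at least one of the following:
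\begin{itemize}
\item[(i)] its span contains an overloaded column;
\item[(ii)] its span contains an even-numbered stall;
\item[(iii)] one of its pieces is opened by some $d$ with $|d|\le k$, and at least $|d|$ stalls occur before the span of that piece.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that a block satisfies none of the three.
Let $g$ be a piece of the block whose span contains no stall, and let $s$ be the number of stalls before this span.
Lemma~\ref{lem:quiet} gives a lag $d\equiv s\pmod2$ with $|d|\le\min(k,s)$.
Since (i) fails, $\gamma_g(d)=0$.
Since (iii) fails, $d$ does not open $g$.
Therefore
\begin{equation}\label{eq:parity}
s\not\equiv g\pmod 2 .
\end{equation}
The stalls in the span of the block have consecutive numbers.
Since (ii) fails, there is at most one of them, and its number is odd.
Three cases remain, and each contradicts \eqref{eq:parity}:
\begin{itemize}
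\item[-] There is no stall. Both pieces then have the same $s$, but their indices have different parities.
\item[-] The stall is in the span of the odd piece. The even piece then has no stall and is preceded by an even number of stalls.
\item[-] The stall is in the span of the even piece. The odd piece then has no stall and is preceded by an odd number of stalls.\qedhere
\end{itemize}
\end{proof}

It remains to find short keys that fit a lock at one position only, and that miss by exactly one unit at a second chosen position.

\begin{lemma}\label{lem:lock}
Let $q\ge2000$ and $\ell=\lceil168\ln q\rceil$.
There is a $q$-periodic lock such that, for all integers $u\not\equiv v\pmod q$, some key $T$ of length $\ell$ satisfies
\[\langle T,u\rangle=0,\qquad\langle T,v\rangle=1,\qquad\langle T,z\rangle\ge1\ \text{ for all } z\not\equiv u\pmod q.\]
The lock and the keys can be computed in time polynomial in $q$.
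\end{lemma}

\begin{proof}
We first find $\lambda:\mathbb Z_q\to\{0,1\}$ such that, for all distinct $u,v,z\in\mathbb Z_q$,
\begin{equation}\label{eq:triple}
(\lambda(u+t),\lambda(v+t),\lambda(z+t))=(0,0,1)\quad\text{for some } t\in\{0,\dots,\ell-1\}.
\end{equation}
Fix $u,v,z$ and consider the sets $\{u+t,v+t,z+t\}$ for $0\le t<\ell$.
The values of $t$ are distinct modulo $q$, because $\ell\le q$.
The sets for $t\ne t'$ meet only if $t-t'$ is congruent to one of the six differences between two of $u,v,z$.
Each set thus meets at most six others, and at least $\ell/7$ pairwise disjoint sets can be selected greedily.

Choose the $q$ bits of $\lambda$ uniformly and independently.
Call $(u,v,z)$ bad if none of its selected sets shows the pattern $(0,0,1)$.
This has probability at most $(7/8)^{\ell/7}\le e^{-\ell/56}\le q^{-3}$.
There are fewer than $q^3$ triples, so the expected number of bad triples is less than one.
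When some bits are fixed, the conditional probability that a triple is bad is an explicit product over its selected sets.
The bits can thus be fixed one at a time, in polynomial time, while keeping the conditional expectation below one.
The resulting $\lambda$ satisfies \eqref{eq:triple}.

Now let $u\ne v$ in $\mathbb Z_q$.
Applying \eqref{eq:triple} to $(u,z,v)$, for any third element $z$, gives $t_0$ with $\lambda(u+t_0)=0$ and $\lambda(v+t_0)=1$.
Take
\[T=\{t_0\}\cup\{t \mid 0\le t<\ell,\ \lambda(u+t)=\lambda(v+t)=0\}.\]
Then $\langle T,u\rangle=0$ and $\langle T,v\rangle=1$.
For $z\notin\{u,v\}$, \eqref{eq:triple} gives $\langle T,z\rangle\ge1$.
\end{proof}

\subsection{Realization of an admissible sequence}

Fix $N\ge2$.
Let $\lambda$ and $\ell$ be given by Lemma~\ref{lem:lock} for $q=N+2000$, and let $w=2\ell+2$ and $h=4Nw$.
These data depend on $N$ only.

Let $\omega$ be an admissible sequence with $R=\omega(0)\le N$.
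Let $K$ be its first zero, so that $K\le R$.
The instance will have $R$ blocks, each causing one unit of overload at lag zero.
With $k$ additional time steps, the intended schedule raises the lag to at most $k$ and clears a prefix of the blocks by opening their pieces.
It then clears $\lceil k/2\rceil$ further blocks by parity while the lag returns to zero.
The length of the prefix should therefore be
\[\nu(k)=R-\omega(k)-\lceil k/2\rceil,\qquad 0\le k\le K.\]
We have $\nu(0)=0$.
By admissibility, for $1\le k\le K$,
\begin{equation}\label{eq:nu}
\nu(k)\ge\nu(k-1)\ \text{ if $k$ is odd},\qquad \nu(k)>\nu(k-1)\ \text{ if $k$ is even}.
\end{equation}
The \emph{threshold} $\theta_i$ of block $i\in\{1,\dots,R\}$ is the least $k\le K$ with $\nu(k)\ge i$, or $K+1$ if there is none.
The thresholds are positive and non-decreasing, and
\begin{equation}\label{eq:theta}
\theta_i\le k\iff i\le\nu(k)\qquad\text{for } 0\le k\le K.
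\end{equation}

For a piece $g$ of block $i$, let $e_g$ be the element of $\{\theta_i,\theta_i+1\}$ that has the parity of $g$.
Thus $1\le e_g\le N+2$.
If $d\equiv g\pmod2$, $d\ne e_g$ and $|d|\le N$, then
\[0<|z_g(d)-z_g(e_g)|\le N+1<q.\]
In particular $u=z_g(e_g)$ and $v=z_g(-\varepsilon_g)$ differ modulo $q$.
Let $T_g$ be the key that Lemma~\ref{lem:lock} gives for them.
Then:
\begin{itemize}
\item[(K1)] $e_g$ opens piece $g$, and no other $d$ with $|d|\le N$ does;
\item[(K2)] $\gamma_g(0)=1$ for even $g$, and $\gamma_g(0)=0$ for odd $g$.
\end{itemize}
The keys put at most $2N\ell$ ones in $a$, and the tail has at least $Nw\ge2N\ell$ odd positions.
Put ones at odd positions of the tail until $a$ has exactly $2N\ell$ ones.
Call the resulting keyed instance $G_\omega$.

\begin{proposition}\label{prop:exact}
The overload curve of $G_\omega$ at level $L$ is $\omega$.
\end{proposition}

\begin{proof}
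By Lemma~\ref{lem:adm}, it is enough to prove $W(k)=\omega(k)$ for $0\le k\le K$.

\emph{Upper bound.}
Let $\kappa=\lceil k/2\rceil$, so that $\nu(k)+\kappa=R-\omega(k)\le R$.
Assign lags to the pieces as follows:
\begin{itemize}
\item[-] Both pieces of each block $i\le\nu(k)$ get lag $\theta_i$.
This lag opens one of them by (K1), and its parity differs from the index of the other.
Both have $\gamma_g(\theta_i)=0$.
\item[-] The $2\kappa$ pieces of the next $\kappa$ blocks get lags $2\kappa-1,2\kappa-2,\dots,0$.
Even pieces get odd lags and odd pieces get even lags, so these pieces contribute zero.
\item[-] The pieces of the last $\omega(k)$ blocks get lag zero.
Each of these blocks contributes one by (K2).
\end{itemize}
By \eqref{eq:nu} and \eqref{eq:theta}, the sequence $0,\theta_1,\dots,\theta_{\nu(k)}$ is non-decreasing, is bounded by $k$, and contains every even integer of $[0,k]$.
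Its increments are thus at most two and its last term is at least $k-1$.
The later lags are at most $k$, do not increase, and end at zero.
The total rise is at most $k$, and Lemma~\ref{lem:upper} gives $W(k)\le\omega(k)$.

\emph{Lower bound.}
Consider any schedule that meets deadline $h+k$.
Let $i$ be the last block that satisfies (iii) in Lemma~\ref{lem:lower}, and let $D=\theta_i$.
If there is no such block, let $i=D=0$.
We claim that $D\le k$, that $i\le\nu(D)$, and that every stall in the span of a later block has a number larger than $D$.

This is clear if $i=0$.
Otherwise let $g$ and $d$ be as in (iii).
Since $|d|\le k\le N$, (K1) gives $d=e_g\ge D$.
Hence $D\le k$, and at least $D$ stalls precede the span of piece $g$.
Finally, \eqref{eq:theta} gives $i\le\nu(D)$.

Exactly $k-\lfloor D/2\rfloor$ stalls have an even number larger than $D$.
By Lemma~\ref{lem:lower}, each block after $i$ without overload in its span contains one of them.
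Spans are disjoint, so the number of blocks without overload is at most
\[\nu(D)+k-\lfloor D/2\rfloor=R-\omega(D)+(k-D)\le R-\omega(k).\]
The last inequality holds because $\omega$ decreases strictly on $\{0,\dots,K\}$.
At least $\omega(k)$ blocks therefore contain an overloaded column.
\end{proof}

The core result follows.

\begin{theorem}\label{th:main}
Let $L\ge3$.
A sequence is an overload curve at level $L$ if and only if it is admissible.

Furthermore, for every $N\ge2$ there is a graph $H$ with $O(LN\log N)$ vertices such that every admissible sequence $\omega$ with $\omega(0)\le N$ is the overload curve at level $L$ of a two-word instance with independence graph $H$.
This instance can be built in time polynomial in $L$ and $N$.
\end{theorem}

\begin{proof}
The equivalence follows from Lemma~\ref{lem:adm} and Proposition~\ref{prop:exact}.
The instance $G_\omega$ has at most $(L+1)h=O(LN\log N)$ jobs, and it is built in polynomial time by Lemma~\ref{lem:lock}.

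The word $b$ does not depend on $\omega$, and neither do the length and the number of ones of $a$.
The instances $G_\omega$ therefore differ only in the order of the stages of $A$.
Two jobs are independent exactly when they belong to different projects or to the same stage.
This relation does not depend on the order of the stages.
\end{proof}

\subsection{Consequences}

The overload curves are now known at every level.

\begin{corollary}\label{cor:class}
The overload curves at level $L$ are exactly the admissible sequences whose positive drops, in order, are:
\begin{itemize}
\item[-] all equal to one, if $L=1$;
\item[-] any number of twos followed by any number of ones, if $L=2$;
\item[-] arbitrary, if $L\ge3$.
\end{itemize}
\end{corollary}

\begin{proof}
For $L=1$ we have $F^*(|P|)=|P|$ and $F^*(M)\le M$, so Lemma~\ref{lem:adm} gives $F^*(M)=\min(M,|J|)$.
Instances without arcs give all the stated curves.

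For $L=2$, the condition is necessary by \eqref{eq:two}.
Conversely, put $\alpha$ stages of four jobs and $\beta$ stages of three jobs in series.
Then $|P|=m^*_P=\alpha+\beta$ and $m^*=2\alpha+\beta$, so \eqref{eq:two} gives $\alpha$ drops of two and $\beta$ drops of one.

The last case is Theorem~\ref{th:main}.
\end{proof}

The size in Theorem~\ref{th:main} is optimal up to a factor $O(\log N)$, uniformly in $L$.
This holds even for a single curve and arbitrary precedence graphs.

\begin{proposition}\label{prop:size}
Let $L\ge2$ and $N\ge2$.
An instance with overload curve $W(k)=\max(0,N-k)$ has at least $(L+1)N$ jobs.
\end{proposition}

\begin{proof}
Take an optimal schedule for deadline $|P|$.
If a column had at least $L+2$ jobs, moving two of them to an inserted time step would give $W(1)\le N-2$.
So the overload comes from $N$ columns of $L+1$ jobs each.
\end{proof}

\begin{remark}\label{rem:pieces}
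For fixed $L\ge3$, a curve can have a number of segments linear in $|J|$.
Put in series $m$ copies of an instance with curve $(3,2,0,\dots)$, so that every job of a copy precedes every job of the next.
The $k$ additional time steps are shared between the copies.
A copy saves one unit with one step and three units with two or more.
Hence $W(k)=3m-\lfloor3k/2\rfloor$ for $k\le2m$, and the drops alternate between one and two.
\end{remark}

\begin{remark}
No column of a two-word instance has more than $L+1$ jobs.
The realization of every admissible sequence thus holds for any cost $\sum_\tau f(r_\tau)$ with $f=0$ on $\{0,\dots,L\}$ and $f(L+1)=1$.
Examples are the squared overload and the number of overloaded time steps.
It also holds when the peak resource use is limited to $L+1$.
\end{remark}

\section{A tight bound on the gain from a deadline extension}\label{sec:slope}

Drops are unbounded for $L\ge3$.
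This section determines how large they can be relative to $F^*$.
The tool is an operation that shortens a schedule by one time step.

\begin{lemma}\label{lem:compress}
Let $M\ge|P|$ and let $y$ be a schedule that meets deadline $M+1$.
There are a set $S\subseteq J$ and integers $\alpha\le\beta+1$ such that:
\begin{itemize}
\item[(i)] starting the jobs of $S$ one time step earlier gives a schedule that meets deadline $M$;
\item[(ii)] columns $\tau<\alpha$ contain no job of $S$, and columns $\tau>\beta$ contain only jobs of $S$;
\item[(iii)] each column $\tau$ with $\alpha\le\tau\le\beta$ contains a job of $S$ and a job outside $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Call an arc $(i,j)$ tight if $y_j=y_i+1$.
Let $U$ be the set of jobs reachable from column $0$ by tight arcs, including the jobs of column $0$.
Let $\beta$ be the last column that meets $U$, with $\beta=-1$ if $U$ is empty.
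A tight path meets all the columns $0,\dots,\beta$, so $\beta\le|P|-1\le M-1$.

Let $S$ consist of the jobs of the columns after $\beta$, together with the jobs from which a tight path leads to column $\beta+1$.
The sets $S$ and $U$ are disjoint, since otherwise $U$ would meet a column after $\beta$.
Let $\alpha$ be the first column in $\{0,\dots,\beta\}$ that meets $S$, or $\beta+1$ if there is none.
Then (ii) holds.
Each column from $\alpha$ to $\beta$ meets $U$, and also meets a tight path that leads to column $\beta+1$.
This gives (iii).

For (i), note that $S$ avoids column $0$ and contains column $M$.
The shift can only violate a tight arc $(i,j)$ with $j\in S$ and $i\notin S$.
No such arc exists.
If $y_j>\beta+1$, then $y_i>\beta$.
If $y_j\le\beta+1$, then a tight path leads from $i$ through $j$ to column $\beta+1$.
\end{proof}

\begin{theorem}\label{th:slope}
For every precedence graph and all $L\ge2$, $M\ge|P|$ and $k\ge1$,
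\begin{equation}\label{eq:slope}
F^*(M+k)-F^*(M)\ \le\ 2k+\frac{k}{k+1}\cdot\frac{L-2}{L}\,F^*(M+k).
\end{equation}
Furthermore, for every $L\ge2$ and $k\ge1$, equality holds for arbitrarily large instances.
\end{theorem}

\begin{proof}
Let $y$ be optimal for deadline $M+k$.
In a column of $r$ jobs, place $\min(2,r)$ red tokens and $\min(L,r)-\min(2,r)$ blue tokens, all on distinct jobs.
There are $F(y)$ tokens in total.
The number $Q$ of blue tokens satisfies $Q\le\frac{L-2}{L}F(y)$, because $\min(2,r)\ge\frac2L\min(L,r)$.

Apply Lemma~\ref{lem:compress} $k$ times, the tokens moving with their jobs.
We maintain at most two red tokens per column.
Before each shift, redistribute the tokens within each column $\tau\in\{\alpha,\dots,\beta\}$, still on distinct jobs, so that at most one red token is in $S$ and at most one is outside $S$.
This is possible by (iii).
The new column $\tau$ consists of the jobs of column $\tau$ outside $S$ and the jobs of column $\tau+1$ in $S$.
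With brackets denoting indicators, its number of red tokens is at most
\[\bigl(2-[\tau\ge\alpha]-[\tau>\beta]\bigr)+\bigl([\tau+1\ge\alpha]+[\tau+1>\beta]\bigr)=2+[\tau=\alpha-1]+[\tau=\beta].\]
Discarding at most two red tokens therefore restores the invariant.

Let $x$ be the final schedule, which meets deadline $M$.
Each blue token has moved between $0$ and $k$ columns to the left.
Classify the blue tokens by their initial column modulo $k+1$, and keep only a largest class.
This discards at most $\frac{k}{k+1}Q$ of them.
Kept tokens from different initial columns end in different columns.
Each column of $x$ now holds at most two red and $L-2$ blue tokens, so
\[F(x)\ge F(y)-2k-\frac{k}{k+1}\,Q .\]
This proves \eqref{eq:slope}.

For equality, let $m\ge2$ and $M=(m-1)(k+1)+1$.
Take two chains $u_0,\dots,u_{M-1}$ and $v_0,\dots,v_{M-1}$.
For each of the $m$ values $t=0,\,k+1,\,2(k+1),\dots,M-1$, add a set $X_t$ of $(L-2)(k+1)$ jobs.
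Add $k$ more jobs to $X_0$ and $k$ more to $X_{M-1}$.
Each job of $X_t$ has predecessor $u_{t-1}$ if $t>0$, and successor $v_{t+1}$ if $t<M-1$.

Scheduling $u_t$, $v_t$ and $X_t$ at time step $t$ meets deadline $M$.
No other schedule does, because every job lies on a path of $M$ jobs.
Hence
\[F^*(M)=2M+m(L-2)=m(L+2k)-2k.\]
For deadline $M+k=m(k+1)$, schedule $u_t$ at $t$ and $v_t$ at $t+k$.
The jobs of $X_t$ may then use time steps $t,\dots,t+k$.
Put $L-2$ of them in each.
The additional jobs of $X_0$ go to the first $k$ columns, which have no job $v_t$.
Those of $X_{M-1}$ go to the last $k$ columns, which have no job $u_t$.
Every column has exactly $L$ jobs, so $F^*(M+k)=Lm(k+1)$.
Both sides of \eqref{eq:slope} equal $2k+mk(L-2)$.
\end{proof}

The second term of \eqref{eq:slope} vanishes exactly when $L=2$.
In that case the largest slope in \eqref{eq:two} is recovered without any matching argument.

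\section{A conditional hardness result}\label{sec:hard}

At level two, the values of the curve can be computed in linear time by combining \eqref{eq:two} with known algorithms.

\begin{proposition}\label{prop:linear}
For $L=2$, the overload curve can be computed in $O(|J|+|\mathcal A|)$ time.
\end{proposition}

\begin{proof}
The optimal two-processor makespan is $|J|-m^*$ \citep{Fujii}.
It can be found in linear time for any acyclic graph \citep{Gabow,GT}.
A critical path $P$ is found in linear time.
Two topological traversals give, for each job outside $P$, its last ancestor and its first descendant on $P$.
Its neighbors in $\widetilde G_P$ form the interval of $P$ between them.
So $\widetilde G_P$ is a convex bipartite graph, and $m^*_P$ is obtained from these intervals in linear time \citep{GT}.
It remains to apply \eqref{eq:two}.
\end{proof}

In the \emph{Orthogonal Vectors} problem, two sets $U$ and $V$ of $n$ vectors of $\{0,1\}^\delta$ are given.
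The question is whether $\sum_su_sv_s=0$ for some $u\in U$ and $v\in V$.
Under SETH, there is no $\epsilon>0$ for which it can be solved in time $O(n^{2-\epsilon}\,\mathrm{poly}(\delta))$ \citep{Williams}.

\begin{theorem}\label{th:seth}
Fix $L\ge3$ and $\epsilon>0$.
Under SETH, no algorithm decides whether $W(k)=0$, given $G$ and $k$, in time $O((|J|+|\mathcal A|)^{2-\epsilon})$.
This holds even for two-word instances.
\end{theorem}

\begin{proof}
Given $U$ and $V$, let $\ell=2\delta+3$ and $q=n\ell$.
Encode each $v\in V$ by the word
\[0,\,0,\,1,\,v_1,\,1,\,v_2,\,1,\,\dots,\,v_\delta,\,1\]
of length $\ell$.
The lock $\lambda$ is the $q$-periodic repetition of the concatenation of these words.
Two consecutive zeros occur only at the start of a word, and three consecutive zeros never occur.

For $u\in U$, let $T(u)=\{0,1\}\cup\{2s+1\mid u_s=1\}$.
Then $\langle T(u),z\rangle=0$ if and only if the word of a vector orthogonal to $u$ starts at $z$.
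The \emph{dummy} key $T=\{0,1,2\}$ has $\langle T,z\rangle\ge1$ for every $z$.

Let $R=2q+n$.
Build the keyed instance with empty tail whose $2R$ keys are, in order, $2q$ dummy keys, the $n$ keys $T(u)$, and $2q+n$ dummy keys.
It has $O(n\delta^2)$ jobs and arcs and is built within the same time bound.
It suffices to show that $W(R-1)=0$ if and only if there is an orthogonal pair.

Suppose that there is no orthogonal pair.
Then no lag opens any piece.
With $k=R-1$, there are $R$ blocks but only $R-1$ even-numbered stalls.
By Lemma~\ref{lem:lower}, every schedule has an overloaded column.

Suppose now that $u$ is orthogonal to a vector of $V$, and let $g$ be the piece with key $T(u)$.
As $d$ ranges over the integers of $[0,2q-1]$ with the parity of $g$, the position $z_g(d)$ takes $q$ consecutive values.
One of these integers, say $e$, therefore opens piece $g$.
Both $g$ and $2R-2-g$ are at least $2q$ and have the parity of $e$.
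Hence there is a sequence of non-negative lags that:
\begin{itemize}
\item[-] goes from $d_{-1}=0$ to $d_{g-1}=e$ in $g$ steps of $\pm1$;
\item[-] has $d_g=d_{g+1}=e$;
\item[-] goes on to $d_{2R-1}=0$ in $2R-2-g$ steps of $\pm1$.
\end{itemize}
For every piece $g'\ne g$, the lag $d_{g'}$ and the index $g'$ have different parities.
All the terms $\gamma_{g'}(d_{g'})$ thus vanish, and so does $\gamma_g(e)$.
Half of the $2R-2$ non-zero steps go up, so the total rise is $R-1$.
Lemma~\ref{lem:upper} gives $W(R-1)=0$.
\end{proof}

\begin{remark}
Zero overload means that $L$ machines suffice.
The bound therefore also applies to $P3\,|\,prec,p_i=1\,|\,C_{max}$.
For deciding $W(k)=0$ on two-word instances with $L$ fixed, the exponent two cannot be raised.
Jobs of one stage are interchangeable, so a partial schedule is described by the number of finished jobs in each project.
A breadth-first search over these pairs finds the optimal makespan in $O(|J|^2)$ time.
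\end{remark}

\section{Summary of results}\label{sec:sum}

Table~\ref{tab:sum} compares level two with the higher levels.
The entries for $L=2$ rest on formula \eqref{eq:two} of \citet{BBCE}.

\begin{table}[ht]
\centering\small
\caption{Overload curves of UET jobs with unit consumptions}\label{tab:sum}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{4.1cm}||p{4.1cm}|p{6.4cm}|}
\hline
 & $L=2$ & Fixed $L\ge3$\\ \hline\hline
Positive drops & twos, then ones & any finite sequence (Cor.~\ref{cor:class})\\ \hline
Number of segments & at most $3$ & up to $\Theta(|J|)$ (Remark~\ref{rem:pieces})\\ \hline
Curves sharing one $\widetilde G$ & one & can include all curves with $W(0)\le N$, for $|J|=O(N\log N)$ (Th.~\ref{th:main})\\ \hline
Bound on one drop & $2$ & $2+\frac{L-2}{2L}|J|$, attained (Th.~\ref{th:slope})\\ \hline
Time to compute $W$ & linear (Prop.~\ref{prop:linear}) & not strongly subquadratic under SETH (Th.~\ref{th:seth})\\ \hline
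\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For arbitrary precedence graphs, the structure found by \citet{BBCE} stops at level two.
From level three on, strict decrease is the only rule that the overload curve obeys.
Reordering the stages of one of two parallel projects is enough to produce every curve up to a given height.
In particular, a method that chooses the deadline from the savings of a few nearby deadlines can be misled, even on series-parallel instances.
What remains of the level-two theorem is the bound on its slope, whose exact form at every level $L\ge2$ is inequality \eqref{eq:slope}.

A logarithmic factor separates Theorem~\ref{th:main} from Proposition~\ref{prop:size}.
It comes from the length of the keys, and we do not know whether $O(LN)$ jobs suffice for every curve.
It would also be useful to identify the classes of precedence graphs whose overload curves are convex at every level.

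\begin{table}[ht]
\centering\small
\caption{Notations}\label{tab:not}
\begin{tabular}{ll}
$J$, $G$, $\mathcal A$, $P$ & Jobs, precedence graph, its arcs, a critical path\\
$L$, $M$, $k$ & Resource level, deadline, number of additional time steps\\
$F$, $F^*$, $W$ & Objective, its optimal value, overload curve\\
$\widetilde G$, $\widetilde G_P$, $m^*$, $m^*_P$ & Independence graphs and their matching numbers\\
$a$, $b$, $h$ & Words of a two-word instance and their length\\
$\lambda$, $q$, $T_g$, $\ell$ & Lock, its period, key of piece $g$, key length\\
$R$, $w$, $\gamma_g(d)$ & Number of blocks, piece length, coincidences of piece $g$ at lag $d$\\
$\omega$, $K$, $\theta_i$ & Target sequence, its first zero, threshold of block $i$
\end{tabular}
\end{table}

\end{document}
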